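# A short proof for the estimation error in the prediction of Gaussian processes

Claude

*Autonomous unpublished manuscript*

Györfi and Sancetta proved that, for a stationary Gaussian process with polynomially decaying covariances, the estimation error of a regularized autoregressive predictor tends to zero almost surely. We derive this from one elementary moment inequality, valid for every stationary Gaussian process. We also shorten the proofs of their findings on the approximation error and, by a separate argument, answer their open problem in the negative.

## 1 The problem

Throughout, $\{Y_n\}_{-\infty}^{\infty}$ is a zero mean stationary Gaussian process with covariances $r(i)=\mathbf E\{Y_iY_0\}$ and $r(0)>0$. We write $Y_a^b=(Y_a,\dots,Y_b)$. By Maruyama [14] and Grenander [7], the process is ergodic exactly when its spectral distribution function is continuous. Györfi and Sancetta [9] ask whether a single predictor, that is, a sequence $g=\{g_n\}$ of measurable functions, can achieve

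$$\mathbf E\{Y_n\mid Y_1^{n-1}\}-g_n(Y_1^{n-1})\to0\quad\text{a.s.}\tag{1}$$

for every ergodic process of this kind.

For binary ergodic processes this is impossible, by Bailey [1] and Ryabko [16] (cf. Györfi, Morvai, Yakowitz [8]). In the Gaussian case, Biau et al. [3] obtained the Cesàro version of (1), and Schäfer [17] obtained almost sure results under conditions that include summable Wold coefficients.

The paper [9] contains four propositions. We regard as its main result Proposition 4, the one that deals with learning from the data. It says that the estimation error of a regularized least squares predictor vanishes almost surely whenever

$$|r(i)|\le c(|i|+1)^{-\beta}\quad\text{for some } c<\infty,\ \beta>0.\tag{2}$$

The proof there finds a rate for the empirical covariances from Isserlis' formula and a strong law of Ninness. It then transfers the rate to inverse matrices, and controls the regressors by Gaussian maximal and concentration inequalities. Espinasse, Gamboa and Loubes [6] also pass through covariances and inverse matrices, to get mean square bounds for smooth positive spectral densities.

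Our proof needs none of these steps. The normal equations express the error through one bilinear form in the data. If one argument of this form is replaced by an independent copy, the form becomes conditionally Gaussian, and a variance calculation bounds all its moments. The Gaussian facts involved are proved below in a few lines.

Section 2 fixes the notation. Section 3 proves the four propositions of [9] in their original order. The proof of the main result consists of Lemma 1 and Propositions 3 and 4, and can be read directly after Section 2. Section 4, which is independent of Section 3, shows that no predictor satisfies (1) universally.

## 2 Linear prediction of Gaussian processes

Conditional expectations are orthogonal projections here, so we may write

$$\mathbf E\{Y_n\mid Y_{n-k}^{n-1}\}=\sum_{j=1}^k c_j^{(k)}Y_{n-j},$$

with mean squared error

$$\sigma_k^2=r(0)-\sum_{j=1}^k c_j^{(k)}r(j).\tag{3}$$

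If the covariance matrices are nonsingular, as they are for an ergodic process, the coefficients are unique. In terms of the partial autocorrelations $\alpha(k)=c_k^{(k)}$, they obey the Durbin–Levinson recursion

$$c_j^{(k)}=c_j^{(k-1)}-\alpha(k)c_{k-j}^{(k-1)}\quad(1\le j<k),\qquad \sigma_k^2=\sigma_{k-1}^2(1-\alpha(k)^2)\tag{4}$$

(cf. Brockwell, Davis [5], Proposition 5.2.1).

The estimate studied in [9] is defined as follows. For $1\le k\le n-2$, put $m=n-k-1$, $X_i=(Y_{i-1},\dots,Y_{i-k})^T$ and

$$R_n=\frac1m\sum_{i=k+1}^{n-1}X_iX_i^T,\qquad M_n=\frac1m\sum_{i=k+1}^{n-1}Y_iX_i .$$

Let $R=\mathbf E R_n$ and $M=\mathbf E M_n$. For $\lambda>0$, the empirical and the theoretical regularized coefficient vectors are

$$\tilde C_n=(R_n+\lambda I)^{-1}M_n,\qquad \tilde c=(R+\lambda I)^{-1}M .$$

Given deterministic sequences $k=k_n$ and $\lambda=\lambda_n$, the *approximation error* and the *estimation error* are, respectively,

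$$I_n=\mathbf E\{Y_n\mid Y_1^{n-1}\}-\mathbf E\{Y_n\mid Y_{n-k_n}^{n-1}\}$$

and

$$\tilde J_n=\sum_{j=1}^{k_n}(\tilde C_{n,j}-\tilde c_j)Y_{n-j}=(\tilde C_n-\tilde c)^TX_n .$$

As in Proposition 4 of [9], the latter is measured from $\tilde c$, and so it excludes the bias due to regularization. Formulas for $k_n$ are rounded to integers and used for large $n$.

## 3 Deterministic order $k_n$

We begin with the negative finding. Proposition 1 of [9] is the case $k_n=(\ln n)^{1-\delta}$, $0<\delta<1$, of the next statement.

**Proposition 1.** *Let $Y_n=Z_n-Z_{n-1}$ with $\{Z_n\}$ i.i.d. standard Gaussian. If $k_n=o(\ln n)$, then $\limsup_n|I_n|=\infty$ a.s.*

*Proof.* Let $\bar Z_{n,k}$ be the average of $Z_{n-k-1},\dots,Z_{n-1}$. Then $\bar Z_{n,k}-Z_{n-1}$ is a linear combination of $Y_{n-k},\dots,Y_{n-1}$, and $Z_n-\bar Z_{n,k}$ is uncorrelated with each of them. Hence $\mathbf E\{Y_n\mid Y_{n-k}^{n-1}\}=\bar Z_{n,k}-Z_{n-1}$, and

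$$I_n=\bar Z_{n,n-1}-\bar Z_{n,k_n}.$$

The first term tends to zero a.s. by the strong law. Along $n=l^2$, the windows averaged in the second term are eventually disjoint. For fixed $C$, all variables in the $l$-th window exceed $C$ with probability $\mathbf P\{Z_0>C\}^{k_n+1}=l^{-o(1)}$, which is not summable. The second Borel–Cantelli lemma gives $\limsup_n\bar Z_{n,k_n}\ge C$ a.s., for every $C$. □

The next statement contains Propositions 2 and 3 of [9]. Like the preceding proof, its proof is an abridgement of the argument given there.

**Proposition 2.** *Let the process be ergodic, and let $\gamma,\delta>0$. Assume one of the following:*

*(i) for all $n>k$, $\ \sum_{j=k+1}^{n-1}c_j^{(n-1)}r(j)\le C_1k^{-\gamma}$ and $\sum_{j=1}^{k}(c_j^{(n-1)}-c_j^{(k)})r(j)\le C_2k^{-\gamma}$;*

*(ii) for all $k$, $\ \sum_{j>k}\alpha(j)^2\le C_3k^{-\gamma}$.*

*If $k_n=(\ln n)^{(1+\delta)/\gamma}$, then $I_n\to0$ a.s.*

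*Proof.* By orthogonality, $\mathbf{Var}(I_n)=\sigma_{k_n}^2-\sigma_{n-1}^2$. By (3), this is the sum of the two left hand sides in (i) at $k=k_n$. By (4), it also equals

$$\sum_{j=k_n+1}^{n-1}\sigma_{j-1}^2\alpha(j)^2\le r(0)\sum_{j>k_n}\alpha(j)^2 .$$

In either case $\mathbf{Var}(I_n)\le C(\ln n)^{-1-\delta}$ for a constant $C>0$. Since $I_n$ is zero mean Gaussian, the probabilities

$$\mathbf P\{|I_n|>\varepsilon\}\le 2e^{-\varepsilon^2(\ln n)^{1+\delta}/(2C)}$$

are summable for each $\varepsilon>0$, and the Borel–Cantelli lemma applies. □

We turn to the main result. Write $|\cdot|$ for the Euclidean norm and $\|\xi\|_q=(\mathbf E|\xi|^q)^{1/q}$. Both parts of the following lemma are standard. Part (b) is Gaussian decoupling, and we give the rotation proof of Levina and Vershynin [13, Lemma 3.2] (cf. Ledoux, Talagrand [12, Section 3.2]).

**Lemma 1.** *Let $\xi$ be a zero mean Gaussian vector, $\xi'$ an independent copy of it, and $p\ge1$ an integer. Then*

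*(a) $\|\xi\|_{2p}\le\sqrt p\,\|\xi\|_2$;*

*(b) $\|B(\xi,\xi)-\mathbf EB(\xi,\xi)\|_{2p}\le2\|B(\xi,\xi')\|_{2p}$ for every vector valued bilinear map $B$.*

*Proof.* (a) The $2p$-th moment of a standard Gaussian variable is $1\cdot3\cdots(2p-1)$, which is at most $p^p$ by the arithmetic–geometric mean inequality. So, by the triangle inequality,

$$\|\xi\|_{2p}^2=\Big\|\sum_j\xi_j^2\Big\|_p\le\sum_j\|\xi_j\|_{2p}^2\le p\sum_j\mathbf E\xi_j^2 .$$

(b) By Jensen's inequality, applied conditionally on $\xi$, the left hand side is at most $\|B(\xi,\xi)-B(\xi',\xi')\|_{2p}$. The vectors $\xi^{\pm}=(\xi\pm\xi')/\sqrt2$ are again independent copies of $\xi$, and

$$B(\xi,\xi)-B(\xi',\xi')=B(\xi^+,\xi^-)+B(\xi^-,\xi^+).$$

Each term on the right is distributed as $B(\xi,\xi')$. □

**Proposition 3.** *Put $\rho_m=\frac1m\sum_{|h|<m}|r(h)|$. For every zero mean stationary Gaussian process, all $1\le k\le n-2$ and $\lambda>0$, and every integer $p\ge1$,*

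$$\|\tilde J_n\|_p\le 2p^{3/2}\,r(0)\,\frac{k}{\lambda}\,\sqrt{\rho_m}.\tag{5}$$

*Proof.* The indices $i,l$ run from $k+1$ to $n-1$. Let $e$ be the Gaussian vector of the $m$ residuals $e_i=Y_i-\tilde c^TX_i$. Since $M=R\tilde c+\lambda\tilde c$,

$$\mathbf Ee_i^2=r(0)-2\tilde c^TM+\tilde c^TR\tilde c=r(0)-\tilde c^TR\tilde c-2\lambda|\tilde c|^2\le r(0).\tag{6}$$

Let $Y=Y_1^{n-1}$, let $Y'$ be an independent copy of $Y$ with regressors $X_i'$, and consider the bilinear map

$$B(Y,Y')=\frac1m\sum_ie_iX_i' .$$

The vector $B(Y,Y)=M_n-R_n\tilde c$ has mean $M-R\tilde c=\lambda\tilde c$. Therefore

$$(R_n+\lambda I)(\tilde C_n-\tilde c)=B(Y,Y)-\mathbf EB(Y,Y).\tag{7}$$

As $R_n$ is positive semidefinite, it follows that $|\tilde J_n|\le\lambda^{-1}|X_n|\,|B(Y,Y)-\mathbf EB(Y,Y)|$. The Cauchy–Schwarz inequality and Lemma 1 give

$$\|\tilde J_n\|_p\le\frac2\lambda\|X_n\|_{2p}\|B(Y,Y')\|_{2p}\le\frac2\lambda\sqrt{pk\,r(0)}\;\|B(Y,Y')\|_{2p}.\tag{8}$$

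Given $Y$, the vector $B(Y,Y')$ is zero mean Gaussian. Because $|e_ie_l|\le(e_i^2+e_l^2)/2$,

$$\mathbf E\{|B(Y,Y')|^2\mid Y\}=\frac k{m^2}\sum_{i,l}e_ie_l\,r(i-l)\le\frac{k\rho_m}{m}|e|^2 .$$

Apply Lemma 1(a) first to $B(Y,Y')$ given $Y$, and then to $e$. With (6), this yields

$$\|B(Y,Y')\|_{2p}\le\sqrt{\frac{pk\rho_m}{m}}\;\|e\|_{2p}\le p\sqrt{k\rho_m\,r(0)} .$$

Substituting into (8) proves (5). □

**Proposition 4.** *Assume (2). If $k_n=(\ln n)^\gamma$ with $\gamma>0$ and $\lambda_n=1/\ln n$, as in [9], then*

$$\tilde J_n\to0\quad\text{a.s.}$$

*More generally, this holds whenever $k_n\le n/2$ and $k_n/\lambda_n=O(n^\theta)$ with $0<\theta<\min(\beta,1)/2$.*

*Proof.* Choose $b$ with $2\theta<b<\min(\beta,1)$. Since $m\ge n/2-1$, condition (2) gives $\rho_m=O(n^{-b})$. By (5), for each fixed $p$,

$$\mathbf E|\tilde J_n|^p=O\big(n^{-p(b/2-\theta)}\big).$$

For $p$ large enough this is summable. Then $\sum_n|\tilde J_n|^p<\infty$ a.s., and so $\tilde J_n\to0$ a.s. □

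*Remark 1.* Identity (7) is a familiar device in regularized regression with independent data (cf. Smale, Zhou [18]). For related moment bounds on empirical autocovariance matrices, see Han and Li [10]. Combining (7) with decoupling makes it unnecessary to estimate those matrices at all. It also removes two delicate points in [9]: the passage from fixed lags to a growing number of lags, and the use of $\sum_ir(i)^2<\infty$, which (2) guarantees only for $\beta>1/2$.

*Remark 2.* Logarithmic decay of the covariances is enough. For $p=\lceil2\ln n\rceil$, Markov's inequality gives $\mathbf P\{|\tilde J_n|>3\|\tilde J_n\|_p\}\le3^{-p}\le n^{-2}$. Hence, by (5),

$$\tilde J_n=O\big(k_n\lambda_n^{-1}(\ln n)^{3/2}\sqrt{\rho_m}\big)\quad\text{a.s.}$$

For $k_n=(\ln n)^\gamma$ and $\lambda_n=1/\ln n$, one can thus replace (2) by $r(i)=o((\ln i)^{-2\gamma-5})$.

## 4 Arbitrary predictors

To settle (1), we use two classical facts (cf. Bingham [4], Theorems 2 and 4).

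- *Verblunsky's theorem* (see also Ramsey [15]). Every sequence $\alpha$ with values in $(-1,1)$ is the partial autocorrelation function of exactly one zero mean stationary Gaussian law $\mathbf P_\alpha$ with $r(0)=1$.
- *Baxter's theorem* [2]. If $\sum_j|\alpha(j)|<\infty$, then $\mathbf P_\alpha$ has absolutely summable covariances and a continuous, strictly positive spectral density. In particular, it is ergodic.

By (4), the law of $Y_1^n$ under $\mathbf P_\alpha$ depends only on $\alpha(1),\dots,\alpha(n-1)$.

We defeat a predictor in stages, in the manner of Bailey [1] and Ryabko [16]. Each stage inserts a small partial autocorrelation at a distant lag. A contiguity argument in the sense of Le Cam [11] shows that the predictor reacts too late.

**Lemma 2.** *Let $\alpha(j)=0$ for $j>d$, and suppose that $g$ satisfies (1) under $\mathbf P=\mathbf P_\alpha$. Fix $0<\varepsilon<1$. For $L>d$, let $\mathbf Q_L$ be the law obtained by changing $\alpha(L)$ to $\varepsilon$. Then there are $L>d$ and $T\ge1$ such that*

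$$\mathbf Q_L\Big\{\max_{L<n\le L+T}\big|\mathbf E_{\mathbf Q_L}\{Y_n\mid Y_1^{n-1}\}-g_n(Y_1^{n-1})\big|\le\frac1\varepsilon\Big\}\le\varepsilon.\tag{9}$$

*Proof.* With the coefficients of $\mathbf P$, put $\sigma^2=\sigma_d^2>0$ and

$$\hat Y_n=\sum_{j=1}^dc_j^{(d)}Y_{n-j},\qquad U_n=Y_n-\hat Y_n,\qquad V_t=Y_t-\sum_{j=1}^dc_j^{(d)}Y_{t+j}.$$

By (4), under $\mathbf P$ and for $n>d$, the conditional law of $Y_n$ given $Y_1^{n-1}$ is $N(\hat Y_n,\sigma^2)$. So the $U_n$ are i.i.d. $N(0,\sigma^2)$. The same holds for the $V_t$, since time reversal preserves $\mathbf P$. We can therefore fix $T$ so large that the event

$$D=\Big\{\varepsilon\max_{1\le t\le T}|V_t|\le1+1/\varepsilon\Big\}$$

satisfies $\mathbf P(D)\le\varepsilon/2$. From now on let $L\ge T+d$. Then $V_1^T$ is a function of $Y_1^L$, whose law is the same under $\mathbf P$ and $\mathbf Q_L$. Thus $\mathbf Q_L(D)\le\varepsilon/2$.

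Again by (4), under $\mathbf Q_L$ and for $t\ge1$, the conditional law of $Y_{L+t}$ given $Y_1^{L+t-1}$ is

$$N\big(\hat Y_{L+t}+\varepsilon V_t,\ \sigma^2(1-\varepsilon^2)\big).\tag{10}$$

Hence the event in (9) is contained in $D\cup A_L$, where

$$A_L=\Big\{\max_{L<n\le L+T}|\hat Y_n-g_n(Y_1^{n-1})|>1\Big\}.$$

It remains to show that $\mathbf Q_L(A_L)\to0$ as $L\to\infty$. By assumption, $\mathbf P(A_L)\to0$. Let $\varphi_v$ denote the $N(0,v)$ density. By (10), the likelihood ratio of $\mathbf Q_L$ to $\mathbf P$ for $Y_1^{L+T}$ is

$$\Lambda_L=\prod_{t=1}^T\frac{\varphi_{\sigma^2(1-\varepsilon^2)}(U_{L+t}-\varepsilon V_t)}{\varphi_{\sigma^2}(U_{L+t})}.$$

Under $\mathbf P$, the vector $U_{L+1}^{L+T}$ is independent of $Y_1^L$, so the $2T$ variables in this product are i.i.d. $N(0,\sigma^2)$. Thus $\Lambda_L$ has mean one and a distribution that does not depend on $L$. In the inequality

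$$\mathbf Q_L(A_L)\le K\,\mathbf P(A_L)+\mathbf E_{\mathbf P}\{\Lambda_L\mathbf 1_{\{\Lambda_L>K\}}\},$$

let first $L\to\infty$ and then $K\to\infty$. □

**Proposition 5.** *For every predictor $g$ there is a zero mean, stationary, ergodic Gaussian process for which (1) does not hold. The process can be chosen with absolutely summable covariances and a continuous, strictly positive spectral density.*

*Proof.* By Baxter's theorem, it suffices to find an absolutely summable $\alpha$ such that (1) fails under $\mathbf P_\alpha$. We may therefore assume that (1) holds whenever $\alpha$ has finitely many nonzero terms.

Start from $\alpha\equiv0$ and $d_0=0$. At stage $s=1,2,\dots$, apply Lemma 2 with $d=d_{s-1}$ and $\varepsilon=2^{-s}$ to obtain $L_s$ and $T_s$. Set $\alpha(L_s)=2^{-s}$ and $d_s=L_s+T_s$.

The resulting sequence $\alpha$ is absolutely summable. The stages after $s$ change only lags greater than $d_s$. They alter neither the law of $Y_1^{d_s}$ nor the conditional expectations $\mathbf E\{Y_n\mid Y_1^{n-1}\}$ for $n\le d_s$. So under the final law, for every $s$,

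$$\mathbf P_\alpha\Big\{\max_{L_s<n\le d_s}\big|\mathbf E\{Y_n\mid Y_1^{n-1}\}-g_n(Y_1^{n-1})\big|\le2^s\Big\}\le2^{-s}.$$

By the Borel–Cantelli lemma,

$$\limsup_{n\to\infty}\big|\mathbf E\{Y_n\mid Y_1^{n-1}\}-g_n(Y_1^{n-1})\big|=\infty\quad\text{a.s.}\qquad\square$$

*Remark 3.* Proposition 5 confirms Conjecture 1 of [9], as well as the conjecture on data driven orders in Remark 6 there. It also shows that the aggregated predictor in Section 4 of [9] cannot satisfy (1) universally. We know of no earlier solution of the problem.
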